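# Bayes-Optimal Decomposition of Sparse Tensors with Power-Law Sociabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many real tensors contain only a few entries per node. If the entries of an order-$K$ tensor with $n$ nodes per mode are placed uniformly, efficient prediction is believed to require about $n^{K/2}$ of them. Even for graphs, efficient and exactly optimal inference at bounded degree is known only in special cases. We prove that both obstacles disappear when the entries are placed according to power-law sociabilities with tail exponents satisfying $\sum_k 1/\tau_k>K-1$. One algorithm, running in time $n^{1+o(1)}$, then attains the exact asymptotic Bayes risk from $dn$ entries, for every constant $d>0$. It is not told the link function, the law of the embeddings or the sociabilities. The result covers Gaussian process links, CP and Tucker models, and degree-corrected block models with any number of communities. The proof rests on a self-similarity: the paths from a node towards the hubs contain an exact copy, in law, of its whole neighborhood. For $K\ge3$ and a common exponent, the boundary $K/(K-1)$ is sharp for polynomial predictors of linear degree.

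## 1. Introduction

Records of interactions among users, items and places form tensors in which almost every entry is absent. A decomposition assigns an embedding to each node and uses the embeddings to predict further entries and their values. The number of observed entries is often a modest multiple of the number of nodes. For example, the check-in tensor studied by Tillinghast and Zhe (2021) has 9,517 nodes and 105,764 entries, which is fewer than the square root of its size.

Existing theory is discouraging in this regime. Under uniform sampling, the square root of the tensor size is the conjectured minimum for efficient noisy completion (Barak and Moitra, 2016). Real entries, however, are far from uniform. The NEST models of Tillinghast and Zhe give each node a *sociability*, place entries in proportion to products of sociabilities, and generate values through an unknown nonlinear link. Their theory shows that the resulting tensors are sparse. It leaves open how well such a tensor can be decomposed, and at what computational cost.

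We answer both questions for power-law sociabilities and a linear number of entries. First, we bound the risk of every method from below by a problem on a random tree whose distant embeddings are revealed. Second, we find a copy of this tree inside itself, with all its distant nodes replaced by hubs. Hub embeddings can be estimated from the data, so the revealed information is in effect available. Third, we show that the estimation errors at the hubs do no harm, and we obtain an almost linear-time algorithm that matches the lower bound. There is therefore no gap between statistical and computational performance, at any density or noise level.

To test the condition on the exponents, we examine a noisy parity tensor with lighter tails. Its Bayes risk is small, yet polynomials of degree proportional to $n$ do no better than a constant.

## 2. Background

**Sparse Tensor Processes.** An entry of an order-$K$ tensor consists of an index $\mathbf i=(i_1,\dots,i_K)$, with one node from each mode, and a value $y$. Extending Caron and Fox (2017), NEST draws a Gamma process $W_k$ for each mode and generates the indices from a Poisson point process,

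$$T\sim \mathrm{PPP}(W_1\times\cdots\times W_K).\tag{1}$$

The atom sizes of $W_k$ are the sociabilities. An index may occur repeatedly, with a fresh value each time. In Model-I of NEST, the value is a Gaussian process function of the embeddings plus noise. In Model-II, each node has several sociabilities, and the intensity is a sum of products.

**Revealed Boundaries.** With linearly many entries, the neighborhood of a typical node is a tree. Revealing the embeddings on its boundary gives a lower bound on the risk, which belief propagation computes (Montanari, 2008; Mossel et al., 2016). The difficulty is to reach this bound without seeing the boundary. With homogeneous degrees this is often impossible, because the recursion has several fixed points.

**Notation.** Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the depth of a tree. We write $\mathsf W$ for the Wasserstein-1 distance.

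## 3. Model

### 3.1. Sparse Tensors with Power-Law Sociabilities

Fix $K\ge2$, and let each mode have $n$ nodes. Independently, each node $i$ of mode $k$ receives an embedding $u_i\sim\pi_k$ and a sociability $w_i=a_iz_i$. The variables $u_i,a_i,z_i$ are independent, and

$$\mathbb P(z_i\ge x)=x^{-\tau_k}\quad(x\ge1),\qquad \tau_k>1.$$

The factor $a_i>0$ has any law, depending on $k$, with $\mathbb E a_i^{\tau_k}<\infty$. We normalize $\mathbb Ew_i=1$ and put $\theta_k=\tau_k-1$. This class includes the Pareto, inverse Gamma, Lomax and Pareto-lognormal laws.

The law $\pi_k$ is carried by a set $\Omega_k\subset\mathbb R^R$, which is a finite union of closed boxes with rational corners. Single points count as boxes. Put $\Omega=\prod_k\Omega_k$, and let $\lambda$ be a probability measure on a closed set $\mathcal Y\subset\mathbb R$. Given the nodes, the entries $(\mathbf i,y)$ form a Poisson process with intensity

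$$d\,n^{1-K}\Big(\prod_{k=1}^K w_{i_k}\Big)\,q(y,u_{\mathbf i})\,\lambda(dy),\qquad u_{\mathbf i}=(u_{i_1},\dots,u_{i_K}).\tag{2}$$

This is the product construction (1), scaled to produce about $dn$ entries. When mode $k$ is singled out, we write $q(y,u,v)$, where $u\in\Omega_k$ and $v$ lists the other embeddings. We also write $\pi_{-k}=\prod_{l\ne k}\pi_l$. We make three assumptions.

- **(A1) Regularity.** The function $q$ extends continuously to $\mathcal Y\times U$, for a complex neighborhood $U$ of $\Omega$, and is holomorphic in the embeddings. There is a function $B(y)\ge1$, with all $\lambda$-moments finite, such that $|q|\le B$ on $U$ and $q\ge1/B$ on $\Omega$.
- **(A2) Balance.** For all $k$ and $u\in\Omega_k$, $\int q(y,u,v)\,d\lambda\,d\pi_{-k}=1$. Thus the sociability alone determines the expected degree.
- **(A3) Identifiability.** For all $k$ and $u,u'\in\Omega_k$, $\int|q(y,u,v)-q(y,u',v)|\,d\lambda\,d\pi_{-k}\ge c|u-u'|$.

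Assumption (A3) allows global symmetries, such as permutations of communities. By Cauchy's estimates, after multiplying $B$ by a constant, $q(y,\cdot)$ is $B(y)$-Lipschitz on $\Omega$. The following examples are checked in Supplement I.

1. Values $y=f(u_{\mathbf i})+$ Gaussian noise, where the embeddings are uniform on a cube and $f$ is almost any draw from a Gaussian process with RBF kernel. This is Model-I with the link applied to the intrinsic vectors.
2. CP and Tucker models with bounded embeddings and Gaussian noise.
3. The index distribution of Model-II, with sociabilities $w_iu_{ir}$ and membership vectors $u_i$ in the interior of a simplex.
4. Degree-corrected block models with any number of communities and any positive, balanced connectivity tensor.

Fix $\phi$ with $\int\phi^2B\,d\lambda<\infty$. The prediction target is

$$g(u_{\mathbf i})=\int\phi(y)\,q(y,u_{\mathbf i})\,\lambda(dy).$$

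In Example 1, $\phi(y)=y$ gives $g=f$, which is value prediction. Taking $\phi=1$ gives link prediction. The function $g$ is Lipschitz, and we rescale $\phi$ so that $|g|\le1$.

Let $p_i$ be $w_i$ divided by the total sociability of its mode, and draw a test index $\mathbf I$ from $p_{\mathbf i}=\prod_kp_{i_k}$. The risk of a predictor is $\mathcal R_n(\hat g)=\mathbb E(\hat g_{\mathbf I}-g(u_{\mathbf I}))^2$. The *Bayes risk* $\mathcal R_n^*$ is its infimum over all predictors that know the entries, the model and every sociability, with no limit on computation.

**Theorem 3.1.** *Suppose that*

$$\sum_{k=1}^K\frac1{\tau_k}>K-1.\tag{3}$$

*There is a randomized algorithm that receives only $n$, the entries, $\phi$ and the exponents $\tau_k$, and uses $n^{1+o(1)}$ arithmetic operations in expectation, with the following property. For every $d>0$ and every model satisfying (A1)–(A3), its predictor satisfies*

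$$\lim_{n\to\infty}\mathcal R_n(\hat g)=\lim_{n\to\infty}\mathcal R_n^*=r_\infty,$$

*where $r_\infty$ is the tree risk defined in Sec. 3.2. Moreover, $r_\infty<\operatorname{Var}g$ whenever $\operatorname{Var}g>0$.*

**Corollary 3.1.1.** *The same holds when all modes share one node set, $q$ is symmetric and $1<\tau<K/(K-1)$, with $d$ replaced by $Kd$ in the tree.*

For $K=2$, this includes the Poisson degree-corrected block model of Karrer and Newman (2011), with degree exponent $\tau+1$ anywhere in $(2,3)$. All proofs are in the supplementary material.

### 3.2. The Limiting Tree

Let $P_k^*$ be the law of $(a,z)$ in mode $k$, biased by $w=az$. Under this law, $a$ and $z$ remain independent, and $P_k^*(z\ge x)=x^{-\theta_k}$.

The tree $T_k(d)$ has a root of mode $k$ with embedding drawn from $\pi_k$. Any node, say of mode $l$ and with embedding $u$, draws $(a,z)\sim P_l^*$ and has $\mathrm{Poisson}(d\,az)$ child entries. Each child entry carries a value $y$ and $K-1$ new nodes with embeddings $v$, drawn from $q(y,u,v)\,d\lambda\,d\pi_{-l}$. Given the shape of the tree, the sociabilities are independent of the embeddings and values.

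Take independent trees $T_1(d),\dots,T_K(d)$. Let $r_\ell$ be the least mean squared error for predicting $g$ at the roots from the shapes and values up to depth $\ell$, together with the embeddings at depth $\ell$. By the Markov property, $r_\ell$ is nondecreasing. Put $r_\infty=\lim_\ell r_\ell$.

**Lemma 3.2.** $\liminf_n\mathcal R_n^*\ge r_\infty$.

Assume (3) from now on, except in Theorem 6.1. Define

$$\alpha=\tfrac12\Big(\sum_k\tfrac1{\tau_k}-K+1\Big),\qquad \beta=1+\tfrac{\alpha}{4K},\qquad x_k(L)=L^{1/\tau_k}.$$

Since $\sum_l\theta_l/\tau_l=1-2\alpha$, we have $1/\tau_k-\beta\sum_{l\ne k}\theta_l/\tau_l\ge2\alpha-(\beta-1)\ge\alpha$. Hence

$$x_k(L)\prod_{l\ne k}x_l(L^\beta)^{-\theta_l}\ \ge\ L^\alpha\qquad(L\ge1).\tag{4}$$

The product in (4) is the fraction of child entries left if we keep only those whose new nodes are all highly sociable. The first factor says that a moderately sociable parent has enough extra children to make up the loss.

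**Lemma 3.3 (Self-similarity).** *Let $0<\rho\le1$, $L_0\ge\rho^{-1/\alpha}$ and $L_{j+1}=L_j^\beta$. Condition the root of $T_k(\rho d)$ on $z\ge x_k(L_0)$. A randomized rule that sees only the shape and the variables $z$ can select a subtree with two properties:*

1. *Every selected node of mode $l$ at depth $j$ has $z\ge x_l(L_j)$.*
2. *Its shape, embeddings and values have exactly the law of those of $T_k(d)$.*

**Corollary 3.3.1.** *If each embedding at depth $\ell$ is revealed independently with any fixed positive probability, the least error still converges to $r_\infty$.*

Neither statement uses (A1) or (A3). An algorithm, however, obtains only estimates of embeddings. The next lemma controls their effect, even though the expected number of leaves can be infinite.

**Lemma 3.4 (Stability).** *In the definition of $r_\ell$, replace each revealed embedding $u$ by a noisy copy $s\in\Omega_k$. Suppose the copies are drawn independently through channels that depend only on the mode, with $\mathbb E|s-u|^2\le\delta^2$ for $u\sim\pi_k$. Then the least error is at most $r_\ell+C^{\ell+1}\delta^2$, where $C$ depends only on the model.*

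The thresholds in Lemma 3.3 grow doubly exponentially with the depth, while errors grow only exponentially. It is therefore enough to estimate hubs with polynomial accuracy.

**Lemma 3.5.** *Let $0<\rho<1$. Give each node of $T_1(\rho d),\dots,T_K(\rho d)$ a hint $s\in\Omega_k$, drawn independently from a law depending on its mode $k$ and on $(w,u)$. Suppose that under $P_k^*\otimes\pi_k$,*

$$\mathbb E\big[|s-u|;\ w>x\big]\le Cx^{-\theta_k-c}\qquad(x\ge1)\tag{5}$$

*for some $c,C>0$. Then the shapes, values and hints predict $g$ with mean squared error at most $r_\infty+1-\rho^{1/\alpha}$.*

## 4. Algorithm

Two tasks remain. We must produce hints satisfying (5), and we must use them without knowing the model. For the first, we guess the embeddings of a constant number of hubs and pass estimates down through layers of decreasing degree. For the second, we fit a predictor on held-out entries.

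Each node is estimated by matching Fourier features. For laws $\pi'_l$ on $\Omega_l$ and a feature vector $h_k(y,v)$, put

$$m_{k,\pi'}(u)=\frac{\int h_k(y,v)\,q(y,u,v)\,d\lambda\,d\pi'_{-k}}{\int q(y,u,v)\,d\lambda\,d\pi'_{-k}}.$$

**Lemma 4.1.** *There are $\delta_0>0$ and finite vectors $h_k$ of sines and cosines with rational frequencies such that the following hold whenever $\max_l\mathsf W(\pi'_l,\pi_l)\le\delta_0$.*

*(a) On a fixed complex neighborhood of $\Omega_k$, the map $m_{k,\pi'}$ is holomorphic, bounded by $C$, and within $C\max_l\mathsf W(\pi_l',\pi_l)$ of $m_{k,\pi}$.*

*(b) $|m_{k,\pi'}(u)-m_{k,\pi'}(u')|\ge c|u-u'|$ on $\Omega_k$.*

*(c) Extend each $\pi'_l$ to a law of pairs $(v_l,\hat v_l)$ with $\mathbb E|\hat v_l-v_l|\le e$. Take $\mathrm{Poisson}(\mu)$ independent samples from the law proportional to $q(y,u,v)\,d\lambda\,d\pi'_{-k}$. Let $\bar h$ be the average of $h_k(y,\hat v)$, or zero if there are no samples. Suppose $\sup|\tilde m-m_{k,\pi'}|\le\delta$, and let $\hat u$ minimize $|\tilde m(\cdot)-\bar h|$ over a $\delta$-net of $\Omega_k$. Then*

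$$\mathbb E|\hat u-u|\le C(e+\delta+\mu^{-1/2}).\tag{6}$$

The algorithm first holds out each entry with probability $1/\log n$. A *configuration* specifies a dimension $R$, domains $\Omega_k$, features $h_k$, a rational $\eta\in(0,\frac12)$, and positive integers $n_0,G,\ell,M$. There are countably many configurations, and we fix an enumeration. Put $\delta_n=\exp(-(\log\log n)^2)$. Each configuration is processed as follows.

**Splitting.** Assign each remaining entry independently to the *degree class* with probability $\eta$, to *class $j$* with probability $\eta2^{-j-1}$ for $j\ge0$, and to the *main class* with probability $\rho=1-2\eta$.

**Layers.** Put $L_j=2^{\beta^j}$, and choose $J$ with $n^{1/\beta^2}<L_J\le n^{1/\beta}$. Let $D_i$ count the entries of the degree class that contain node $i$. For $0\le j\le J$, let $A_{k,j}$ be the set of nodes of mode $k$ with $D_i\ge x_k(L_j)$. The *anchors* $A_{k,J+1}$ are the $n_0$ nodes of $A_{k,J}$ with the smallest indices, or all of them if there are fewer.

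**Guesses.** A guess specifies a point of a $\delta_n$-net of $\Omega_k$ for each anchor, and two maps $\tilde m_k^{\rm top}$ and $\tilde m_k$ for each mode. On each grid cube of side $1/G$ meeting $\Omega_k$, with center $u_0$, these maps are polynomials in $G(u-u_0)$. Their degree is at most $G(\log\log n)^2$, and their coefficients are multiples of $\delta_n^2$ in $[-G,G]$. We try all $\exp((\log\log n)^{O(1)})$ guesses.

**Hints.** For $j=J,\dots,0$, estimate each node of $A_{k,j}$ as in Lemma 4.1(c). Use its class-$j$ entries whose other nodes all lie in layer $j+1$, with the estimates from that layer. Use $\tilde m_k^{\rm top}$ when $j=J$, and $\tilde m_k$ otherwise. The hint $s_i$ is the estimate from the highest layer $j\le J$ containing $i$. It is a fixed point of $\Omega_k$ if there is no such layer.

**Types.** The *type* of a node is its depth-$\ell$ neighborhood in the main class, up to isomorphism, with values and hints clipped to $[-M,M]$ and rounded to multiples of $1/M$. Neighborhoods that are not trees, or have more than $M$ nodes, share one extra type. The types partition the tensor into cells $Q=Q_1\times\cdots\times Q_K$.

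**Fitting.** Let $\hat P(Q)$ be the product over $k$ of the fraction of held-out entries whose $k$th node lies in $Q_k$. Let $\hat F(Q)$ be the held-out average of $\phi(y)\mathbf 1\{\mathbf i\in Q\}$. Return the configuration, guess and numbers $\hat g_Q\in[-1,1]$ that minimize

$$\sum_Q\big(\hat P(Q)\hat g_Q^2-2\hat F(Q)\hat g_Q\big).\tag{7}$$

The prediction at $\mathbf i$ is $\hat g_Q$ for the cell containing $\mathbf i$.

**Lemma 4.2.** *Take the true domains, the features of Lemma 4.1, a sufficiently large $G$ and any $\eta$. For every $\varepsilon>0$ there are $n_0$, events $\mathcal E_n$ with $\liminf\mathbb P(\mathcal E_n)\ge1-\varepsilon$, and a guess such that, for every $k$ and $x\ge1$,*

$$\limsup_n\ \mathbb E\Big[\mathbf 1_{\mathcal E_n}\frac1n\sum_{i\text{ in mode }k:\ w_i>x}w_i|s_i-u_i|\Big]\le Cx^{-\theta_k-c}.$$

*The event and the guess depend only on the node variables and the degree class.*

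**Algorithm Complexity.** Among the first $\log n$ configurations, we run those whose numbers of guesses, net points and cells are all at most $e^{\sqrt{\log n}}$. Every fixed configuration is eventually included. Each run costs $n^{o(1)}$ operations per node and per entry, so the total is $n^{1+o(1)}$. A prediction is then a table lookup.

## 5. Related Work

Under uniform sampling, efficient tensor completion succeeds with about $n^{K/2}$ entries (Barak and Moitra, 2016; Montanari and Sun, 2018). Evidence that fewer do not suffice comes from planted constraint problems (Feldman et al., 2015; Bresler and Harbuzova, 2026). Yu and Xi (2022) need only nearly linearly many entries when weak side information is supplied. Lee and Wang (2023) study nonparametric latent variable tensors, and Tang et al. (2026) study low-rank probability tensors. These works concern rates and thresholds rather than the exact risk at bounded average degree.

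The closest exact results concern sparse block models with homogeneous degrees. Mossel et al. (2016) attained the revealed-boundary bound for two symmetric communities with a strong signal. Yu and Polyanskiy (2024) proved the required uniqueness of the fixed point at every signal strength. For more communities, Chin and Sly (2021) and Gu and Polyanskiy (2023) need a sufficiently strong signal, and the latter show that uniqueness can fail otherwise. Decelle et al. (2011) predict a computationally hard phase when there are many communities. Gulikers et al. (2018) give an impossibility threshold for two degree-corrected communities, in terms of the second moment of the weights. Theorem 3.1 needs no condition on the signal or on the number of communities, and it allows continuous embeddings and an unknown link.

Several ingredients are borrowed. Decoding high-degree nodes first is the principle of irregular codes (Luby et al., 2001). The critical value $\theta=1/(K-1)$ appears in the erasure codes of Shokrollahi (1999). Doubly exponential layers around a core are used by Reittu and Norros (2004), and by Amini and Fountoulakis (2014) for bootstrap percolation. Lemma 3.3 is a probabilistic counterpart of the uniqueness argument for monotone subhomogeneous maps (Krasnosel'skii, 1964). To our knowledge, its use to obtain exact Bayes optimality is new.

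## 6. Sharpness of the Exponent

Consider uniform embeddings in $\{\pm1\}$, the uniform law $\lambda$ on $\{\pm1\}$, and

$$q=1+\tfrac12\,y\,u_1\cdots u_K,\qquad\phi(y)=y.$$

This model satisfies (A1)–(A3). The target is $g=\frac12u_1\cdots u_K$, and the constant predictor has risk $1/4$. A *degree-$D$ predictor* is a polynomial of degree at most $D$ in the observed values. Its coefficients may depend arbitrarily on the indices, the sociabilities and the test index.

**Theorem 6.1.** *Let $K\ge3$ and $\tau_k>K/(K-1)$ for every $k$. Then $\limsup_n\mathcal R_n^*\le C\sqrt{K/d}$, with an absolute constant $C$. Yet for every $d$ there is $\delta>0$ such that all degree-$\delta n$ predictors have risk at least $1/4-o(1)$.*

Under (3), the same class of predictors is optimal. To see this, run the algorithm with one small $\eta$, one split and $M\le\log\log n$. With probability tending to one, each prediction reads at most $(\eta d+o(1))n$ signs, at positions that do not depend on the values. It is therefore a polynomial of that degree. By (12) below, its excess risk tends to zero with $\eta$. Thus, for a common exponent, the transition within this class occurs at $K/(K-1)$.

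## 7. Conclusion

Power-law sociabilities allow nonparametric decomposition from linearly many entries, in almost linear time and with no asymptotic loss of accuracy. The result requires an exact Pareto factor in the sociability, and it does not let the overall sociability enter the link. The algorithm uses repeated entries among the hubs, and we give no convergence rate or claim of practical speed. The converse concerns polynomial predictors rather than all efficient algorithms. The case of equality in (3) remains open.

# Supplementary Material

## A. Local Limits and Proof of Lemma 3.2

We use the usual branching approximation (Bollobás et al., 2007) in the following form.

**Lemma A.1.** *Give the nodes deterministic marks $(w_i,u_i,s_i)$, with $s_i\in\Omega_k$. Suppose that in each mode*

$$\nu_k^n=\frac1n\sum_iw_i\,\delta_{(w_i,u_i,s_i)}$$

*converges weakly to a probability measure $\nu_k$, whose $(w,u)$-marginal is that of $P_k^*\otimes\pi_k$. Generate entries by (2), with $d$ replaced by $d_n\to d'$. Then the depth-$\ell$ neighborhoods of the nodes of $\mathbf I$ converge in law to those of independent trees $T_k(d')$, with hints drawn from $\nu_k(\cdot\mid w,u)$.*

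*Proof.* Explore breadth first. Tightness gives $\max_iw_i=o(n)$, so any bounded set of nodes carries a vanishing share of the weight. With probability tending to one, the new entries at the current node therefore contain only new, distinct nodes. Their values and marks form a Poisson process whose intensity converges weakly to $d'w\,q(y,u,v)\,d\lambda\prod_{l\ne k}d\nu_l$. By (A2), this measure has mass $d'w$. The limiting trees are almost surely finite up to depth $\ell$, so a tight number of exploration steps suffices. ∎

To prove Lemma 3.2, let $V$ be the set of nodes at distance less than $\ell$ from $\mathbf I$, and reveal all embeddings outside $V$. The posterior of $u_V$ is proportional to

$$e^{-\Lambda(u)}\prod_{i\in V}\pi(du_i)\prod_{e\text{ meeting }V}q(y_e,u_e),$$

where $\Lambda(u)$ is the total mass of (2). By (A2) and the law of large numbers, changing $u_V$ changes $\Lambda$ by $o(1)\sum_{i\in V}w_i$, uniformly. By Lemma A.1 with constant hints, both $|V|$ and this sum are tight.

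The posterior variance of $g(u_{\mathbf I})$ thus differs by $o(1)$, in probability, from the variance computed without $e^{-\Lambda}$. The latter is the tree posterior variance, a bounded continuous function of the marked neighborhoods. Its expectation tends to $r_\ell$. Hence $\liminf\mathcal R_n^*\ge r_\ell$ for every $\ell$. ∎

## B. Proof of Lemma 3.3 and Corollary 3.3.1

Say that a node of mode $l$ at depth $j$ *passes* if $z\ge x_l(L_j)$. This has probability $x_l(L_j)^{-\theta_l}$, independently of its embedding and of everything generated before it. Given that it passes, $\tilde w=az/x_l(L_j)$ has the law of $w$ under $P_l^*$.

Select the root. Consider any selected node, of mode $k$ at depth $j$. The number of its child entries whose $K-1$ new nodes all pass is Poisson with mean

$$\rho d\,az\prod_{l\ne k}x_l(L_{j+1})^{-\theta_l}=d\,\tilde w\,\Gamma_{k,j},\qquad \Gamma_{k,j}=\rho\,x_k(L_j)\prod_{l\ne k}x_l(L_{j+1})^{-\theta_l}.$$

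By (4), $\Gamma_{k,j}\ge\rho L_j^\alpha\ge1$. Select each such entry, with its new nodes, independently with probability $1/\Gamma_{k,j}$. The number selected is $\mathrm{Poisson}(d\tilde w)$. Their values and embeddings retain their original law, and the new nodes have independent rescaled weights with laws given by $P_l^*$. This is the recursive definition of $T_k(d)$, which proves the lemma.

For the corollary, take $\rho=1$ and any $L_0>1$. At depth $\ell$ only, redefine passing to mean being revealed. For large $\ell$ this increases the passing probabilities, so the construction still works. All $K$ roots pass with probability

$$\prod_kx_k(L_0)^{-\theta_k}=L_0^{-(1-2\alpha)}\ge1/L_0.\tag{8}$$

On that event the selected trees give error $r_\ell$. Otherwise predict zero. The least error lies between $r_\ell$ and $r_\ell+1-1/L_0$. Let $\ell\to\infty$ and then $L_0\downarrow1$. ∎

## C. Proof of Lemma 4.1

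Consider the quotients $(q(\cdot,u,\cdot)-q(\cdot,u',\cdot))/|u-u'|$ in $L^1(\lambda\otimes\pi_{-k})$. By dominated convergence, every sequence of them has a subsequence converging to another quotient or to a directional derivative. Their closure is therefore compact, and by (A3) it excludes zero.

Every nonzero element of $L^1$ has a nonzero Fourier coefficient at some rational frequency. A finite subcover gives a vector $h_k$ whose integral against every quotient has norm at least $c$. By (A2), this proves (b) for $\pi'=\pi$.

The numerator and denominator of $m_{k,\pi'}$ are holomorphic and uniformly bounded near $\Omega_k$. The denominator is at least $\int B^{-1}d\lambda>0$ on $\Omega_k$. By Cauchy's estimates, it stays away from zero on a fixed smaller neighborhood. Both integrands are $CB(y)$-Lipschitz in $v$, which proves (a).

Cauchy's estimates and (a) show that $m_{k,\pi'}-m_{k,\pi}$ is $C\delta_0$-Lipschitz on $\Omega_k$. This proves (b) for small $\delta_0$.

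For (c), the sampling law of $(v,\hat v)$ has bounded density with respect to $\pi'_{-k}$. Replacing $\hat v$ by $v$ therefore changes $\bar h$ by at most $Ce$ in mean. Since $h_k$ is bounded,

$$\mathbb E|\bar h-m_{k,\pi'}(u)|\le C(e+\mu^{-1/2}).$$

Comparing $\hat u$ with a net point near $u$ gives

$$|m_{k,\pi'}(\hat u)-m_{k,\pi'}(u)|\le2|\bar h-m_{k,\pi'}(u)|+C\delta.$$

Now (6) follows from (b). When $\delta=0$, the minimum is taken over all of $\Omega_k$. ∎

## D. Proof of Lemma 3.4

For a tree of height $t\le\ell$, let $\mathcal N$ be generated by its shape, sociability factors, values and noisy leaves. Let $\mathcal G$ also contain the true leaf embeddings. Including the sociability factors changes no posterior of the embeddings.

**Step 1: sociable roots can be estimated at every height.** Condition the root on $z\ge x_k(L)$. Let $e(t,L)$ be the least mean error of an $\mathcal N$-measurable estimate of its embedding in $\Omega_k$, maximized over $k$. Then $e(0,L)\le\delta$.

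Apply (6) with $\pi'=\pi$ and the exact moment map to the child entries whose new nodes all have $z\ge x_l(L^\beta)$. By (4), their mean number is at least $d\,aL^\alpha$. The expectation of $a^{-1/2}$ under $P_k^*$ is finite. Hence

$$e(t+1,L)\le C_1e(t,L^\beta)+C_1L^{-\alpha/2},$$

where we may take $C_1\ge1$. Iterating gives

$$e(t,L)\le C_1^t\delta+\sum_{j\ge0}C_1^{j+1}L^{-\alpha\beta^j/2}.\tag{9}$$

Let $\delta_1$ be a small constant, fixed in Step 2. Choose $L$ so that the sum is at most $\delta_1/2$. We may assume $C_1^\ell\delta\le\delta_1/2$, since otherwise the lemma is trivial for large $C$. Thus $e(t,L)\le\delta_1$ for all $t\le\ell$.

**Step 2: $D$ child entries determine their parent to mean squared error $C/(D+1)$.** For each child entry, put $H=h_k(y,\hat v)$ if all its new nodes have $z\ge x_l(L)$, and $H=0$ otherwise. Here $\hat v$ consists of the estimates from Step 1.

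Given the parent's embedding $u$, these variables are bounded, independent and identically distributed. Their mean is $P_0\tilde m(u)$, where $P_0>0$ is a constant and

$$\tilde m(u)=\int\tilde h(y,v)\,q(y,u,v)\,d\lambda\,d\pi_{-k}.$$

Here $\tilde h(y,v)$ is the conditional mean of $h_k(y,\hat v)$, given $y$, $v$ and the inequalities on $z$.

Since $h_k$ is Lipschitz and $q$ is $B(y)$-Lipschitz, the map $\tilde m-m_{k,\pi}$ is $C\delta_1$-Lipschitz. For small $\delta_1$, Lemma 4.1(b) gives $|\tilde m(u)-\tilde m(u')|\ge c|u-u'|$. Matching $P_0\tilde m$ to the average of the $H$'s proves the claim.

**Step 3: one generation costs a constant factor.** For trees of height $t$ with root $u\sim\pi_k$, define

$$\Delta_t=\max_k\ \sup_{\psi\ 1\text{-Lipschitz}}\ \mathbb E\big(\mathbb E[\psi(u)\mid\mathcal G]-\mathbb E[\psi(u)\mid\mathcal N]\big)^2.$$

Then $\Delta_0\le\delta^2$. Let $F$ be a $b$-Lipschitz function of the roots of at most $K$ independent such trees. Upgrading the trees from $\mathcal N$ to $\mathcal G$ one at a time gives orthogonal martingale increments, so

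$$\mathbb E\big(\mathbb E[F\mid\mathcal G]-\mathbb E[F\mid\mathcal N]\big)^2\le Kb^2\Delta_t.\tag{10}$$

Consider one child entry of a root at height $t+1$. Let $\mathbb Q$ be the law under which $y\sim\lambda$ and the $K-1$ subtrees are independent, with roots drawn from $\pi_l$. Given the parent's embedding $u$, the exact and noisy observations of this entry and its subtrees have $\mathbb Q$-densities

$$X(u)=\mathbb E_{\mathbb Q}[q(y,u,v)\mid y,\mathcal G],\qquad Y(u)=\mathbb E_{\mathbb Q}[q(y,u,v)\mid y,\mathcal N].$$

Both lie in $[1/B(y),B(y)]$. By (10), for every $u$,

$$\mathbb E_{\mathbb Q}[(X(u)-Y(u))^2\mid y]\le KB(y)^2\Delta_t.$$

Condition on the root having $D\ge1$ child entries, and upgrade them one at a time. At a given step, let $\omega$ be the posterior of $u$ given the other $D-1$ entries in their current state. Write $\omega(\cdot)$ for integration against $\omega$. Before the upgrade, the posterior mean of $\psi$ is $b=\omega(\psi Y)/\omega(Y)$. The increment is

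$$Z=\frac{\omega(\psi X)}{\omega(X)}-b=\frac{\omega\big((\psi-b)(X-Y)\big)}{\omega(X)}.$$

Jensen's inequality gives $(b-\omega(\psi))^2\le B^2\operatorname{Var}_\omega\psi$. Hence $\omega((\psi-b)^2)\le2B^2\operatorname{Var}_\omega\psi$.

Given the other entries, the exact observation has $\mathbb Q$-density $\omega(X)\ge1/B$. By Cauchy–Schwarz,

$$\mathbb E[Z^2\mid\text{other entries}]\le\mathbb E_{\mathbb Q}\big[2B^3\,\omega((X-Y)^2)\big]\operatorname{Var}_\omega\psi\le2K\Delta_t\operatorname{Var}_\omega\psi\int B^5d\lambda.$$

By Step 2, $\mathbb E[\operatorname{Var}_\omega\psi\mid D]\le C/D$. Summing the $D$ orthogonal increments gives a bound $C\Delta_t$ that does not depend on $D$. Thus $\Delta_{t+1}\le C\Delta_t$.

Finally, the excess of the noisy risk over $r_\ell$ is the left side of (10) with $F=g$ and $t=\ell$. It is at most $C^{\ell+1}\delta^2$. ∎

## E. Proof of Lemma 3.5

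The variables $z$ are not observed, so we resample them. At each node, draw $(a',z')$ from the conditional law of $(a,z)$ given its number $D$ of child entries. With these factors, the shape, embeddings and values have their original joint law.

Apply Lemma 3.3 to the factors $z'$, with $L_0=\rho^{-1/\alpha}>1$. By (8), all roots pass with probability at least $\rho^{1/\alpha}$. On this event we obtain independent copies of $T_k(d)$.

Cut these copies at depth $\ell$, and keep only the hints at that depth. The selection has used a leaf only through the event $z'\ge x$, where $x=x_k(L_\ell)$. Given the selected trees and their embeddings, the leaf hints are therefore independent. Each has the law of $s$ given $u$ and $z'\ge x$.

We now bound their error. Put $w'=a'z'$ and fix a small $\epsilon>0$. The event $\{z'\ge x,\ w\le x^{1-3\epsilon}\}$ is contained in the union of

$$\{z'\ge x,\ a'<x^{-\epsilon}\},\quad\{w'\ge x^{1-\epsilon},\ D<x^{1-2\epsilon}\},\quad\{w\le x^{1-3\epsilon},\ D\ge x^{1-2\epsilon}\}.$$

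The first has probability at most $Cx^{-\theta_k-\epsilon}$, because $P_k^*(a<t)\le t/\mathbb Ea$. The other two have probability smaller than any power of $1/x$. This follows from Poisson tail bounds and the equality in law of $(w',D)$ and $(w,D)$.

Using (5) and the boundedness of $\Omega_k$, for small $\epsilon$ we get

$$\mathbb E\big[|s-u|^2\,\big|\,z'\ge x\big]\le Cx^{\theta_k}\big(x^{-(1-3\epsilon)(\theta_k+c)}+x^{-\theta_k-\epsilon}\big)\le Cx^{-c'}.$$

By Lemma 3.4, the selected trees give error at most $r_\ell+C^{\ell+1}L_0^{-c''\beta^\ell}$, which tends to $r_\infty$. If a root fails to pass, predict zero. The conditional expectation given the observations is at least as good as this randomized predictor. ∎

## F. Proof of Lemma 4.2

Constants here may depend on $\eta$. Write $x_{k,j}=x_k(L_j)$ and $S_{k,j}=n^{-1}\sum_{i\in A_{k,j}}w_i$. Let $\pi_{k,j}$ be the empirical law of the embeddings in $A_{k,j}$, weighted by sociability.

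**Step 1: the layers.** Fix $1<\gamma<\min(2,\tau_1,\dots,\tau_K)$. We use the inequality of von Bahr and Esseen (1965): for independent centered variables, $\mathbb E|\sum X_i|^\gamma\le2\sum\mathbb E|X_i|^\gamma$.

Apply it on the cells of a grid whose mesh is a sufficiently small negative power of $n$. With probability $1-O(n^{-c})$, the measure $n^{-1}\sum_iw_i\delta_{u_i}$ of each mode has mass $1+O(n^{-c})$, and its normalization is within $O(n^{-c})$ of $\pi_k$ in $\mathsf W$.

Fix $k$, and condition on node variables in the other modes that have this property. The triples $(w_i,u_i,D_i)$ of mode $k$ are then independent and identically distributed. Moreover, $D_i\sim\mathrm{Poisson}(w_ib(u_i))$, where by (A2), uniformly in $u$,

$$b(u)=d\eta(1-1/\log n)(1+O(n^{-c})).$$

Since $\mathbb P(w\ge x)\asymp x^{-\tau_k}$, Poisson tail bounds give

$$\mathbb E[w^t;\ D\ge x]\asymp x^{t-\tau_k}\qquad(x\ge1,\ t\in\{0,1,\gamma\}).\tag{11}$$

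The function $\Phi(b)=\mathbb E[w;\ \mathrm{Poisson}(bw)\ge x]$ is nondecreasing. Restricting to $z\ge t$ under $P_k^*$ shows that $\Phi(b)\ge t^{-\theta_k}\Phi(tb)$ for $t\ge1$. Hence $\mathbb E[w;\ D\ge x\mid u]$ is constant in $u$ up to a factor $1+O(n^{-c})$.

By (11), the average of $w_i\mathbf 1\{D_i\ge x_{k,j},\ u_i\in Q\}$ has mean absolute deviation at most

$$Cx_{k,j}^{-\theta_k}(n/L_j)^{-(1-1/\gamma)}$$

for any grid cell $Q$. We have $n/L_j\ge n^{1-1/\beta}$ and $J=O(\log\log n)$. Markov's inequality, a binomial bound for the cardinalities, and a union bound now show that, with probability tending to one, for all $k$ and $j\le J$,

$$|A_{k,j}|\asymp n/L_j,\qquad S_{k,j}\asymp x_{k,j}^{-\theta_k},\qquad\mathsf W(\pi_{k,j},\pi_k)\le n^{-c}.$$

The anchors are independent draws conditioned on $D\ge x_{k,J}$. Apply the same moment inequality to them, on a fixed fine grid. For large $n_0$, with limiting probability at least $1-\varepsilon$, all modes satisfy

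$$S_{k,J+1}\ge c\,x_{k,J}/n,\qquad\mathsf W(\pi_{k,J+1},\pi_k)\le\delta_0.$$

Let $\mathcal E_n$ be the intersection of the events in this step.

**Step 2: a good guess.** Let $\pi^{\rm top}=(\pi_{l,J+1})_l$. Choose the guess that gives the anchor embeddings within $\delta_n$, and approximates $m_{k,\pi^{\rm top}}$ and $m_{k,\pi}$ uniformly within $\delta_n$.

Such a guess exists for large $G$ and $n$. By Lemma 4.1(a), the Taylor coefficients of these maps in the variables $G(u-u_0)\in[-\frac12,\frac12]^R$ are bounded. Truncation at degree $G(\log\log n)^2$ and rounding to multiples of $\delta_n^2$ each cost $o(\delta_n)$.

**Step 3: the errors.** Condition on the node variables and the degree class, on the event $\mathcal E_n$. The remaining classes are independent Poisson processes. Let $e_j$ be the sum over modes of the sociability-weighted mean error in layer $j$. Thus $e_{J+1}\le K\delta_n$.

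A node $i\in A_{k,j}$ uses a Poisson number of entries, with mean

$$\mu_i\ge c\,2^{-j}w_i\prod_{l\ne k}S_{l,j+1}\ge c\,2^{-j}L_j^\alpha\,w_i/x_{k,j}.$$

For $j<J$, the second inequality is (4). For $j=J$, it follows from $L_J>n^{1/\beta^2}$ and $\beta^{-2}\sum_l1/\tau_l\ge K-1+\alpha$.

By Cauchy–Schwarz and Step 1, the weighted mean of $(w_i/x_{k,j})^{-1/2}$ over $A_{k,j}$ is bounded. Apply (6), conditionally on the earlier layers, to obtain

$$\mathbb Ee_j\le C\big(\mathbb Ee_{j+1}+\delta_n+2^{j/2}L_j^{-\alpha/2}\big).$$

Since $C^J\delta_n\to0$ and $L_j$ grows doubly exponentially, iteration gives $\mathbb Ee_j\le CL_j^{-\alpha/3}+o(1)$, uniformly in $j$. Summing over all layers from $j$ upwards,

$$\mathbb E\,\frac1n\sum_{i\in A_{k,j}}w_i|s_i-u_i|\le CL_j^{-\theta_k/\tau_k-\alpha/3}+o(1).$$

Now remove the conditioning. For large fixed $x$, take the largest $j$ with $x_{k,j}\le d\eta x/4$. Nodes with $w_i>x$ outside $A_{k,j}$ contribute at most $Ce^{-cx}$ in expectation on $\mathcal E_n$. Also $x\le Cx_{k,j}^\beta$ and $\beta-1\le\alpha/8$. Therefore

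$$L_j^{-\theta_k/\tau_k-\alpha/3}\le Cx^{-\theta_k}L_j^{-\alpha/6}\le Cx^{-\theta_k-c}.$$

Bounded values of $x$ are absorbed into $C$. ∎

## G. Proof of Theorem 3.1 and Corollary 3.1.1

**The fitting step is consistent.** Condition on the node variables and on all the partitions, which do not use the held-out entries. For a cell $Q$, put $P(Q)=\sum_{\mathbf i\in Q}p_{\mathbf i}$ and $F(Q)=\sum_{\mathbf i\in Q}p_{\mathbf i}g(u_{\mathbf i})$. Up to a common additive constant, the loss of a cellwise constant predictor is (7) with $P,F$ in place of $\hat P,\hat F$.

With probability tending to one, there are $\asymp n/\log n$ held-out entries. Given their number, they are independent with law proportional to $p_{\mathbf i}q(y,u_{\mathbf i})\lambda(dy)$. By (A2) and the first estimate of Supplement F, the normalizing constant is $1+O(n^{-c})$, and the node marginals are $p_i(1+O(n^{-c}))$.

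There are $n^{o(1)}$ cells over all the partitions. By Chebyshev's inequality, $\hat P$ and $\hat F$ are within $O(n^{-c})$ of $P$ and $F$ on all of them, with probability tending to one. Thus the algorithm does as well, up to $o(1)$, as the best function of the types over all configurations and guesses that it runs.

**Some function of the types is nearly optimal.** Fix $\eta$ and $\varepsilon$, and take the hints of Lemma 4.2. The random measures $\nu^n=(\nu_k^n)_k$ of Lemma A.1 are tight. Every subsequence therefore has a further subsequence along which $(\nu^n,\mathbf 1_{\mathcal E_n})$ converges in law to some $(\nu,\mathbf 1_{\mathcal E})$. Here $\mathbb P(\mathcal E)\ge1-\varepsilon$, and $\nu$ has the marginals required by Lemma A.1.

By lower semicontinuity and Lemma 4.2,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{w>x}|s-u|\,d\nu_k\Big]\le Cx^{-\theta_k-c}.$$

Multiply by $x^{\theta_k+c/2}$ and sum over $x=1,2,4,\dots$. The sum is finite. Hence, almost surely on $\mathcal E$, the measure $\nu_k$ satisfies (5) with exponent $c/2$ and a finite random constant.

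A *local rule* is a $[-1,1]$-valued function of the $K$ neighborhoods to some finite depth, which is Lipschitz in the values and hints and vanishes outside finitely many tree shapes. Choose a countable family of local rules that approximates, in $L^2$ of any law, every $[-1,1]$-valued function of the observed trees. By Lemma 3.5 and monotone convergence, there is a finite subfamily whose best tree risk under $\nu$ has expectation at most

$$r_\infty+1-\rho^{1/\alpha}+C\varepsilon.$$

Given the node variables, the main class is independent of the hints. Lemma A.1 and the extended continuous mapping theorem show that the conditional risks of these finitely many rules converge jointly in law to their tree risks under $\nu$.

Choose $\ell$ at least as large as their depths, and then choose $M$ large. Outside an event of limiting probability at most $\varepsilon$, each rule is within $\varepsilon$ of a function of the types. This configuration is eventually run.

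Since the subsequence and $\varepsilon$ were arbitrary, we conclude that

$$\limsup_n\mathcal R_n(\hat g)\le r_\infty+1-(1-2\eta)^{1/\alpha}.\tag{12}$$

Let $\eta\downarrow0$ and apply Lemma 3.2. This proves that both risks converge to $r_\infty$.

For the strict inequality, use (9) with $\delta=0$. For large $L$, the event that all roots have $z\ge x_k(L)$ has positive probability and is independent of their embeddings. On this event the error is below $\frac12\operatorname{Var}g$ at every depth. Off it, predict $\mathbb Eg$. ∎

For Corollary 3.1.1, divide the nodes into $K$ equal groups, ignoring fewer than $K$ nodes. The entries whose $k$th node lies in group $k$ for every $k$ follow (2), with a different constant $d$. Use these entries to construct the layers and hints, so that Lemma 4.2 applies in each group. Use the whole main class for the types. A node can occupy any of $K$ positions, so the exploration in Lemma A.1 gives the trees $T_k(K\rho d)$. The lower bound and the fitting step are otherwise unchanged. ∎

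## H. Proof of Theorem 6.1

Given the node variables and their number $N$, the entries are independent, with indices drawn from $p$. Also $N/n\to d$ in probability. Apply least squares over the $2^{Kn}$ sign assignments. By Hoeffding's inequality and a union bound, its expected excess loss is at most $C\sqrt{Kn/N}$. This proves the bound on $\mathcal R_n^*$.

For the second claim we count even covers, as is customary for parity problems. Call a collection of indices *even* if every node occurs in it an even number of times. The indices are independent of the embeddings. Given the indices, the sociabilities and $\mathbf I$, the product $g(u_{\mathbf I})\prod_{e\in S}y_e$ therefore has mean zero unless $S$ together with $\mathbf I$ is even.

If there is no such $S$ of size at most $\delta n$, every degree-$\delta n$ predictor is conditionally orthogonal to the target. Its conditional risk is then at least $1/4$. It remains to show that this event has probability tending to one.

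Choose $\gamma$ with $K/(K-1)<\gamma<\min(2,\tau_1,\dots,\tau_K)$. With probability tending to one, the probability vector of each mode has $\|p\|_\gamma\le Cn^{1/\gamma-1}$, and the total intensity satisfies $\Lambda\asymp n$. Condition on such sociabilities.

The probability that $t$ draws from one mode are even equals $\mathbb E(\sum_ip_i\sigma_i)^t$, for independent fair signs $\sigma_i$. Split off the $t$ largest coefficients, as in Montgomery-Smith (1990). Their sum is at most $t^{1-1/\gamma}\|p\|_\gamma$. The remaining coefficients have $\ell^2$ norm at most $t^{1/2-1/\gamma}\|p\|_\gamma$. By Khintchine's inequality, the probability is at most

$$\big(C(t/n)^{1-1/\gamma}\big)^t.$$

Put $\kappa=K(1-1/\gamma)-1>0$. The expected number of sets of $t-1$ entries that are even together with $\mathbf I$ is at most

$$\frac{\Lambda^{t-1}}{(t-1)!}\big(C(t/n)^{1-1/\gamma}\big)^{Kt}\le\frac t\Lambda\big(C'(t/n)^\kappa\big)^t.$$

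Choose $\delta$ with $C'(2\delta)^\kappa\le1/2$. The sum over $t\le\delta n+1$ is $O(1/n)$. ∎

## I. Verification of the Examples

**Sociabilities.** Let $G_\tau$ be a Gamma variable of shape $\tau$. The beta–gamma identity gives $1/G_\tau\overset d=z/G_{\tau+1}$, and $\mathbb EG_{\tau+1}^{-\tau}<\infty$. This covers the inverse Gamma law. Multiplying by an independent exponential variable gives the Lomax law.

**Gaussian values.** Take $\lambda=\mathcal N(0,\sigma^2)$ and $q=\exp((yf-f^2/2)/\sigma^2)$. For analytic $f$, (A1) holds with $B=Ce^{C|y|}$, and (A2) is automatic. Since $f$ is bounded, (A3) is equivalent to

$$\|f(u,\cdot)-f(u',\cdot)\|_{L^1(\pi_{-k})}\ge c|u-u'|.\tag{13}$$

For a CP or Tucker model, the left side is a seminorm in $u-u'$. It becomes a norm once directions with no effect are discarded, and then (13) holds.

A Gaussian process with RBF kernel has entire sample paths. At unit scale, this follows from the expansion $e^{-|u|^2/2}\sum_{\mathbf m}\xi_{\mathbf m}u^{\mathbf m}/\sqrt{\mathbf m!}$ with independent standard normal coefficients.

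If (13) failed for uniform embeddings, compactness would give one of two identities on the cube. Either $f(u,\cdot)-f(u',\cdot)=0$ for some $u\ne u'$, or $\partial_\xi f(u,\cdot)=0$ for some $u$ and $\xi\ne0$. Evaluate at $2R+1$ fixed distinct points $v$. Since the kernel factorizes and is strictly positive definite, each expression becomes a nondegenerate Gaussian field from an open subset of $\mathbb R^{2R}$ to $\mathbb R^{2R+1}$. A $C^1$ random field with locally uniformly bounded densities almost surely has no zero when its range has larger dimension than its domain (Azaïs and Wschebor, 2009, Ch. 6). Hence (13) holds almost surely.

**Model-II.** Let $\mathcal Y$ be a single point. With $m$ communities, take $q=m^{K-1}\sum_{r=1}^m\prod_ku_{kr}$, and parametrize the simplex by its first $m-1$ coordinates. Suppose each $\pi_k$ has a density, has the barycenter as its mean, and has compact support in the interior of the simplex. Choose $\Omega_k$ in the interior as well. Then (A1) and (A2) are immediate. The left side of (A3) is a norm in $u-u'$, because the monomials $\prod_{l\ne k}u_{lr}$ are linearly independent.

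**Block models.** Let $\mathcal Y$ be a single point, and represent the communities by distinct rational numbers. Any function on the resulting finite set is the restriction of a polynomial, so positivity gives (A1). Assumption (A3) holds after communities with identical connectivity profiles are merged. ∎
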